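# When Truthful Local Optimization Must Be Global: Incentive Mechanisms for Nonconvex Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex network utility maximization is usually handled by local methods, such as pairwise exchange or interference pricing, which stop at a stationary point. This paper asks whether payments can make such a method truthful.

The main result is a rigidity theorem. Suppose each user's valuation may come from either of two one-parameter families, one of which is sufficiently concave and touches the other from below. Then every deterministic, ex post incentive compatible (EPIC) mechanism that always returns a stationary point returns a *global* optimum for almost all parameters. Payments are unrestricted, and the conclusion is stable under exponentially small errors. The theorem applies to resource exchange with any smooth center objective, and to single-carrier power control with a positive minimum power. For the latter, deterministic truthful computation of high-accuracy stationary points is not possible in polynomial time unless NP = RP.

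At inverse-polynomial accuracy, stationary points are easy to find without incentives. However, if $n$ of $2n+1$ users each have $K$ possible valuations, even a randomized and approximately EPIC mechanism needs $\Omega(K^n)$ evaluations of the center's objective in the worst case. This is tight up to polynomial factors. For independent finite types with known distributions, a polynomial-time mechanism is given that is approximately stationary, approximately Bayesian incentive compatible, and exactly budget-balanced.

## I. Introduction

### A. Motivation

Gao, Zhao, and Shen [1] study network utility maximization (NUM) in which each user privately chooses an objective and a valuation. Their user-centric problem (UCP) maximizes the users' total valuation. In their network-centric problem (NCP), the center has its own objective $\nu$, which need not be concave. For many users they propose a sequence of small, subsidized, pairwise exchanges driven by marginal reports.

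That proposal raises a general question. Concave problems can be solved globally, and Groves payments then make the solution truthful [2], [6]. For nonconcave problems, networks instead run local methods [3], [4], since global optimization is NP-hard [5]. Can users be paid to report truthfully to a method that only promises to leave no profitable small change?

The exchange mechanism of [1] does not settle this. It moves in one direction, its incentive claim assumes nonincreasing subsidies, and it may stop while profitable exchanges remain. That claim is not used here.

### B. Related Works

Holmström [7] showed that, on smoothly connected domains, an efficient truthful mechanism must use Groves payments. His envelope argument is one step of our proof, but here efficiency is the conclusion. Nisan and Ronen [8] characterized the algorithms that Groves-type payments make truthful, whereas we allow all payments. Roberts [9] derived global maximization from truthfulness when valuations over outcomes are unrestricted, which is not the case in NUM. In object reallocation without money, Ekici [10] showed that pairwise efficiency, strategy-proofness, and individual rationality characterize top trading cycles. That is the closest local-to-global result known to us.

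Chawla, Immorlica, and Lucier [11] proved limits on truthful black-box transformations that preserve welfare; see also [12]. Our query bound borrows their idea of hiding a nonmonotonicity and propagating it one user at a time. Without incentives, exact discrete local optima can require exponential communication [13]. Approximate stationary points of smooth problems over polytopes lie in PPAD $\cap$ PLS [14], so finding them is not expected to be NP-hard.

Our Bayesian mechanism uses the distribution-preserving relabeling of types due to Hartline, Kleinberg, and Malekian [15] and Bei and Huang [16]. Their step preserves expected welfare but can destroy stationarity.

### C. Our Contributions

First, we prove that determinism, truthfulness, and stationarity force global optimality almost everywhere, under two conditions on the possible valuations (Theorem 1). A user needs only one private number and a private choice between two valuation shapes.

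Second, we determine the worst-case query cost of truthful stationarity at inverse-polynomial accuracy, allowing randomization (Theorem 2). Up to polynomial factors, it is the number of possible valuation profiles.

Third, we show that this cost becomes polynomial under approximate Bayesian incentive compatibility with known, independent, finite type distributions (Theorem 3).

Section VI applies Theorem 1 to device-to-device (D2D) power control.

## II. System Model

### A. Objective, Valuation, and Stationarity

There are $N$ users. User $i$ obtains a level $y_i$ in a compact interval $I$. The feasible set $Y\subseteq I^N$ is compact and convex. The valuation $v_i$ is a $C^2$ function on $I$ and is local information. The center's objective $\nu$ is public and has an $L$-Lipschitz gradient. For a profile $v=(v_1,\dots,v_N)$, define

$$F_v(y)=\nu(y)+\sum_i v_i(y_i),\qquad \operatorname{gap}_v(y)=\max_{y'\in Y}\nabla F_v(y)\cdot(y'-y).$$

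A point is *$\varepsilon$-stationary* if its gap is at most $\varepsilon$, and *stationary* if its gap is zero. Every local maximum is stationary. All norms are Euclidean.

### B. The Network-Centric Problem

In the NCP, $y_i$ is an amount of resource, and the subsidy rate of [1] is absorbed into $\nu$. With a fixed total and individual caps, stationarity says that no pairwise exchange is profitable to first order.

Call an instance *normalized* if:

- $Y=\{y\ge0:\sum_i y_i=1\}$ and $N\ge2$;
- on $Y$, $\|\nabla\nu\|\le1$ and $\nabla\nu$ is 1-Lipschitz;
- $v_i(0)=0$, $\;0\le v_i'\le1$, and $-1\le v_i''<0$.

**Lemma 1**: In a normalized instance, if $\operatorname{gap}_v(y)>\varepsilon>0$, then one pairwise exchange determined by $\nabla F_v(y)$ raises $F_v$ by at least $\varepsilon^2/(8N^2)$. Hence at most $24N^2/\varepsilon^2$ exchanges reach an $\varepsilon$-stationary point.

*Proof*: See Appendix A.

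Denote the resulting point by $\operatorname{Ascend}(v,y)$.

### C. The User-Centric Problem

In the UCP, $\nu=0$. Nonconvexity arises when users interfere with each other. Section VI brings this case into the model by taking $y_i$ to be the logarithm of the signal-to-interference-plus-noise ratio (SINR).

## III. Mechanism and Incentive Compatibility

Let $V_i$ be the set of valuations that user $i$ may have, and let $V=\prod_iV_i$. A mechanism maps a reported profile to a point $y\in Y$ and transfers $t_i$. User $i$ has utility $v_i(y_i)+t_i$. Mechanisms are assumed measurable.

A mechanism is *$\varepsilon$-EPIC* if, at every profile, no user can gain more than $\varepsilon$ by reporting another element of $V_i$. For a randomized mechanism, the gain is averaged over its coins. EPIC means $0$-EPIC.

These definitions cover iterative mechanisms, because a user can always behave throughout as if it had another valuation. Our negative results use only such consistent deviations. They assume neither individual rationality nor any limit on subsidies.

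Given independent type distributions, a mechanism is *$\varepsilon$-Bayesian incentive compatible* ($\varepsilon$-BIC) if no misreporting rule raises a user's expected utility by more than $\varepsilon$ when the others are truthful. The expectation includes the user's own type, so a type of probability $p$ can gain at most $\varepsilon/p$.

## IV. Truthful Reporting at Stationary Points: A Rigidity Theorem

Assume that $V_i$ contains two families,

$$v_i^\theta=f_i+\theta e_i\quad(\theta\in\Theta_i),\qquad w_i^\tau=g_i+\tau h_i\quad(\tau\in T_i),$$

called *plain* and *curved*. Here $\Theta_i$ and $T_i$ are nondegenerate compact intervals, the four functions are $C^2$, and $e_i',h_i'>0$ on $I$. Two conditions are imposed.

- **(C1) Curvature.** $(w_i^\tau)''<-L$ on $I$ for every $\tau\in T_i$.
- **(C2) Touching.** For every $\theta\in\Theta_i$ and $z\in I$, there is a $\tau\in T_i$ such that $v_i^\theta-w_i^\tau$ attains its minimum over $I$ at $z$.

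Let $R\ge2$ be a common upper bound on

$$L,\quad |I|,\quad |\Theta_i|,\quad |\Theta_i|^{-1},\quad |T_i|,\quad e_i',\quad 1/e_i',\quad h_i',\quad |(v_i^\theta)''|,\quad \frac1{-(w_i^\tau)''-L}.$$

Such an $R$ exists by compactness.

**Lemma 2**: Suppose the users in $S$ are plain and the others are curved. If $y$ is $\varepsilon$-stationary and $y^\circ$ is a global maximizer, then

$$\|y-y^\circ\|\le\sqrt{R\varepsilon}+2R\sum_{i\in S}|y_i-y_i^\circ|.$$

*Proof*: See Appendix B.

Thus stationarity places the curved users correctly once the plain users are placed correctly. The plain users will be controlled through their incentives.

Fix a user and omit its index. For a nonempty set $\mathcal M\subset I\times\mathbb R$ whose second coordinates are bounded above, put

$$P_{\mathcal M}(\theta)=\sup_{(z,t)\in\mathcal M}\big(v^\theta(z)+t\big),\qquad C_{\mathcal M}(\tau)=\sup_{(z,t)\in\mathcal M}\big(w^\tau(z)+t\big).$$

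These are the utilities that plain and curved types obtain from the menu $\mathcal M$. Let $\operatorname{Var}$ denote total variation.

**Lemma 3**: For any two such menus,

$$\operatorname{Var}_{\Theta}(P_{\mathcal M}-P_{\mathcal G})\le\operatorname{Var}_{T}(C_{\mathcal M}-C_{\mathcal G}).$$

*Proof*: See Appendix C.

In words, two menus that lead curved types to nearly the same choices also lead plain types to nearly the same choices. For quadratic valuations, this is a form of the $L^1$ contraction for entropy solutions of Burgers' equation [17].

**Theorem 1**: Assume (C1) and (C2), and let $\varepsilon\ge0$. Consider a deterministic $\varepsilon$-EPIC mechanism that returns an $\varepsilon$-stationary point at every profile. Let $y(\theta)$ be its outcome at $(v_1^{\theta_1},\dots,v_N^{\theta_N})$, with $\theta$ uniform on $\prod_i\Theta_i$. The global maximizer $y^\circ(\theta)$ is almost surely unique, and

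$$\mathbb E\,\|y(\theta)-y^\circ(\theta)\|\le(14NR^5)^{N+1}\sqrt\varepsilon. \tag{1}$$

In particular, for $\varepsilon=0$ the outcome is globally optimal for almost every $\theta$.

*Proof*: See Appendix D.

When every user is curved, the problem is concave and a stationary point is optimal. The proof changes users from curved to plain one at a time, and shows that truthfulness carries optimality across each change.

**Corollary 1**: Consider the NCP with $I=[0,x^{\max}]$, any compact convex $Y$, and any $\nu$ with $L$-Lipschitz gradient. Let $f_i$ be concave and $C^2$, and let $\kappa>L$. Suppose $V_i$ contains

$$f_i(z)+\theta z\quad(\theta\in\Theta_i),\qquad f_i(z)-\tfrac\kappa2z^2+\tau z\quad(\tau\in\Theta_i+[0,\kappa x^{\max}]).$$

Then every deterministic EPIC mechanism that always returns a stationary point is globally optimal for almost every $\theta$.

*Proof*: (C1) is immediate, and (C2) holds with $\tau=\theta+\kappa z$. ∎

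Quadratic valuations therefore suffice. The curved ones are nondecreasing if the plain marginal values are at least $\kappa x^{\max}$. Otherwise they may be unimodal, as [1] permits.

*Remark 1*: Determinism cannot be dropped. Take one user with a concave valuation on $Y=[-1,1]$. Let $\nu\le0$ be smooth, with $\nu=0$ on $[-\frac14,\frac14]$, $\nu(\pm\frac12)=-3$, and $\nu(z)\le\nu(\pm1)=-1$ for $|z|\ge\frac12$. Give the user its favorite among these offers:

- any point $z$, with transfer $\nu(z)$;
- a fair lottery between any $z_-\le-\frac12$ and $z_+\ge\frac12$, with transfer $\nu(z_\pm)+\frac32$.

This is truthful in expectation. A chosen point is globally optimal. A chosen lottery is at least as good as its midpoint, so concavity gives $\nu(z_\pm)\ge-2$. Hence $z_\pm\ne\pm\frac12$, and both points are local maxima. Yet a valuation that varies by less than $\frac12$ chooses a lottery, and neither of its outcomes is globally optimal.

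## V. Truthful Reporting in the NCP: Cost and a Mechanism

Theorem 1 does not cover lotteries, and (1) is informative only for exponentially small $\varepsilon$. The next result covers lotteries and inverse-polynomial accuracy, for a worst-case objective. An *evaluation* returns $\nu$ and $\nabla\nu$ at one point.

**Theorem 2**: There is an absolute constant $c>0$ for which the following statements hold.

(a) Let $n\ge1$, $K\ge2$, $N=2n+1$, and $0<\varepsilon\le c(N^2K)^{-7}$. There are sets of normalized quadratic valuations, of size $K$ for $n$ users and size one for the others, with the following property. Suppose a randomized mechanism, for every normalized $\nu$, is $\varepsilon$-EPIC and has expected gap at most $\varepsilon$ at every profile. Then it needs at least $(K^n-2)/4$ evaluations in the worst case, even if it is given a maximizer of $\nu$.

(b) Let $K=2$ and $\varepsilon=c(2N^2)^{-7}$, and let $\nu$ and $\nabla\nu$ be given by a polynomial-time program. No such mechanism runs in polynomial time unless NP = RP.

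(c) For every normalized instance with finite $V$ and every $\varepsilon>0$, there is a deterministic EPIC mechanism with $\varepsilon$-stationary outcomes that uses at most $1+24|V|N^2/\varepsilon^2$ evaluations.

*Proof*: See Appendix E.

At $\varepsilon=c(N^2K)^{-7}$, Lemma 1 solves these instances with polynomially many evaluations. The factor $K^n$ is therefore caused by the incentive requirement.

Now suppose types are independent, and user $i$ has valuation $v_i^k$ with known probability $p_i(k)>0$. Algorithm 1 builds a mechanism before reports are collected. It alternates relabeling, which repairs incentives, with exchange, which repairs stationarity. Each step can undo the other's repair, but neither lowers expected welfare and each relabeling raises it by a fixed amount.

**Algorithm 1: Relabel-and-Exchange**

1. Set $A(v)=\operatorname{Ascend}(v,y^\star)$, where $y^\star$ is the status quo.
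2. For all $i,k,l$, estimate by sampling
$$Q_i(k,l)=\mathbb E\big[v_i^k\big(A(v_i^l,v_{-i})_i\big)\big].$$
Denote the estimate by $\hat Q_i(k,l)$.
3. For each $i$, find a joint distribution $\pi_i$, with both marginals $p_i$, that maximizes
$$\Gamma_i=\sum_{k,l}\pi_i(k,l)\hat Q_i(k,l)-\sum_kp_i(k)\hat Q_i(k,k).$$
4. If some $\Gamma_i>\varepsilon/2$ and fewer than $12/\varepsilon$ updates have been made, choose such an $i$. Let $\sigma$ replace its type $k$ by $l$ with probability $\pi_i(k,l)/p_i(k)$. Replace $A$ by
$$v\mapsto\operatorname{Ascend}\big(v,A(\sigma(v_i),v_{-i})\big),$$
and return to Step 2.
5. Output $A$, with transfers obtained from the duals of the programs in Step 3 as in Appendix F.

**Theorem 3**: Consider a normalized instance with known independent type distributions and at most $K$ types per user. For $\varepsilon,\delta\in(0,1)$, Algorithm 1 and its output run in time polynomial in $N$, $K$, $1/\varepsilon$, $\log(1/\delta)$, and the input length, counting each function evaluation as one step. The outcome is always $\varepsilon$-stationary for the reported profile, and the transfers always sum to zero. With probability at least $1-\delta$ over the sampling, the mechanism is $\varepsilon$-BIC and its expected welfare is at least that of $\operatorname{Ascend}(v,y^\star)$.

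*Proof*: See Appendix F.

*Remark 2*: Theorem 3 does not assert individual rationality.

## VI. Application on Underlay D2D Communications

Let $N$ links share one resource block. The D2D model of [1] treats interference as fixed noise. Retaining the mutual interference gives

$$s_i(p)=\frac{G_{ii}p_i}{\sigma_i^2+\sum_{j\ne i}G_{ji}p_j},\qquad r_i(p)=\ln(1+s_i(p)),$$

where $G_{ii},\sigma_i^2>0$ and $G_{ji}\ge0$. Feasible powers satisfy $0<p^{\min}\le p_i\le p^{\max}$ and $\sum_ip_i\le P^{\max}$. All SINRs then lie in an interval $[s_{\min},s_{\max}]$ with $0<s_{\min}<s_{\max}$.

In this section, stationarity is measured in the power variables. Stationary points are exactly the Karush–Kuhn–Tucker (KKT) points.

Let $\phi_i$ be a $C^2$ valuation of rate with $\phi_i'>0$. Choose $\kappa\ge2/s_{\min}$ such that $\kappa\ge-\phi_i''/\phi_i'$ on the corresponding range of rates. Each link privately chooses a positive weight and one of the two shapes $\phi_i(r)$ and $1-e^{-\kappa r}$. The second is the form used in the simulations of [1].

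**Corollary 2**: Every deterministic EPIC mechanism for these valuations that always returns a KKT point maximizes $\sum_i\theta_i\phi_i(r_i(p))$ globally for almost every weight vector $\theta$.

**Corollary 3**: Take $\phi_i(r)=r$, rational data and weights, and an integer $\kappa$ written in unary. Unless NP = RP, no deterministic EPIC mechanism for these valuations returns $\varepsilon$-stationary powers in time polynomial in the input length and $\log(1/\varepsilon)$.

*Proof*: See Appendix G for both corollaries.

Consider any deterministic power control method that reaches a KKT point for both shapes. If it misses the optimum for a set of weights of positive measure, then no payment rule makes it truthful.

## VII. Conclusion

Under (C1) and (C2), a deterministic truthful mechanism that promises stationarity must deliver global optimality almost everywhere. Lotteries can escape this conclusion, but in the worst case their query cost is still proportional to the number of valuation profiles. With known independent finite type distributions, local exchange can instead be made approximately Bayesian incentive compatible in polynomial time and without subsidy. Whether individual rationality can be added with a small subsidy remains open.

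## Appendix

### A. Proof of Lemma 1

Let $j$ maximize $\partial_jF_v(y)$, and put $d_i=\partial_jF_v(y)-\partial_iF_v(y)\in[0,3]$. The gap equals $\sum_iy_id_i$, so some $i$ has $y_id_i>\varepsilon/N$. Then $y_i>\varepsilon/(3N)$ and $d_i>\varepsilon/N$.

Move $a=\varepsilon/(4N)$ from $i$ to $j$. Since $\nabla F_v$ is 2-Lipschitz, the gain is at least $ad_i-2a^2\ge\varepsilon^2/(8N^2)$. Finally, $\nu$ varies by at most $\sqrt2$ on $Y$ and $\sum_iv_i(y_i)\in[0,1]$. So all values of $F_v$ lie in an interval of length 3 that does not depend on $v$. ∎

### B. Proof of Lemma 2

Put $\Delta=y-y^\circ$. Adding $\nabla F(y)\cdot(-\Delta)\le\varepsilon$ and $\nabla F(y^\circ)\cdot\Delta\le0$ gives

$$\varepsilon\ge-\big(\nabla F(y)-\nabla F(y^\circ)\big)\cdot\Delta\ge-L\|\Delta\|^2-R\|\Delta_S\|^2+(L+1/R)\|\Delta_{S^c}\|^2.$$

Hence $\|\Delta_{S^c}\|^2\le R\varepsilon+2R^2\|\Delta_S\|^2$, so $\|\Delta\|^2\le R\varepsilon+4R^2\|\Delta_S\|^2$. Take square roots. ∎

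### C. Proof of Lemma 3

Define $\chi(\theta,\tau)=\min_{z\in I}(v^\theta(z)-w^\tau(z))$. By (C2),

$$v^\theta(z)=\max_{\tau\in T}\big(w^\tau(z)+\chi(\theta,\tau)\big).$$

Interchanging suprema gives, for every menu,

$$P_{\mathcal M}(\theta)=\max_{\tau\in T}\big(C_{\mathcal M}(\tau)+\chi(\theta,\tau)\big). \tag{2}$$

Let $z(\theta,\tau)$ be a minimizer in the definition of $\chi$. For $\tau<\tau'$, the two optimality inequalities give $h(z(\theta,\tau))\le h(z(\theta,\tau'))$. So $z(\theta,\tau)$ is nondecreasing in $\tau$. The function $\chi(\cdot,\tau)$ is concave with supergradient $e(z(\cdot,\tau))$. Therefore, for $\theta<\theta'$,

$$\chi(\theta',\tau)-\chi(\theta,\tau)=\int_\theta^{\theta'}e(z(\xi,\tau))\,d\xi\quad\text{is nondecreasing in }\tau. \tag{3}$$

Write $D=P_{\mathcal M}-P_{\mathcal G}$ and $D_0=C_{\mathcal M}-C_{\mathcal G}$. Take $\theta_0<\dots<\theta_m$ in $\Theta$. After deleting points without changing the sum of absolute increments, we may assume that the increments of $D$ are nonzero and alternate in sign.

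Let $a_k$ and $b_k$ attain (2) at $\theta_k$ for $\mathcal M$ and $\mathcal G$, respectively. Using each maximizer as a candidate in the other problem gives

$$D_0(b_k)\le D(\theta_k)\le D_0(a_k). \tag{4}$$

Using the maximizers at neighboring values of $\theta$ gives

$$D(\theta_k)-D(\theta_{k-1})\le\big[\chi(\theta_k,a_k)-\chi(\theta_{k-1},a_k)\big]-\big[\chi(\theta_k,b_{k-1})-\chi(\theta_{k-1},b_{k-1})\big].$$

By (3), a rise at step $k$ forces $b_{k-1}<a_k$. Exchanging the two menus shows that a fall at step $k+1$ forces $a_k<b_{k+1}$. The intervals $[b_{k-1},a_k]$ belonging to rises are therefore disjoint.

By (4), the rise at step $k$ is at most $D_0(a_k)-D_0(b_{k-1})$. So the rises sum to at most the positive variation of $D_0$. Symmetrically, the falls sum to at most its negative variation. ∎

### D. Proof of Theorem 1

For a set $S$ of users, let those in $S$ be plain and the rest curved, with independent uniform parameters. The optimal value is a convex function of these parameters. Each maximizer $y^\circ$ gives a subgradient with coordinates $e_i(y_i^\circ)$ or $h_i(y_i^\circ)$. Since $e_i$ and $h_i$ are injective, the maximizer is unique wherever the optimal value is differentiable, hence almost surely. Put

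$$d(S)=\mathbb E\|y-y^\circ\|,\qquad d_k=\max_{|S|=k}d(S).$$

*Step 1: Two menus.* Fix $i\in S$ and the other users' types. Let $\mathcal M$ be the set of pairs $(y_i,t_i)$ that user $i$ can obtain by some report. This uses determinism. Its transfers are bounded above by $\varepsilon$-EPIC. Also let

$$\mathcal G=\Big\{\Big(y_i,\ \nu(y)+\sum_{j\ne i}v_j(y_j)\Big):y\in Y\Big\}.$$

Then $P_{\mathcal G}$ and $C_{\mathcal G}$ are the optimal values. Almost everywhere, their derivatives are $e_i(y_i^\circ)$ and $h_i(y_i^\circ)$.

*Step 2: Outcomes approximate derivatives.* Extend $P=P_{\mathcal M}$ to all real arguments by the same formula. It is convex, and its right derivative $P'$ takes values in an interval of length at most $R^2$. If $y_i$ is the outcome at the truthful report $\theta$, then $\varepsilon$-EPIC gives

$$P(\theta')\ge P(\theta)+e_i(y_i)(\theta'-\theta)-\varepsilon\qquad\text{for all real }\theta'.$$

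For $\varepsilon>0$, take $\theta'=\theta\pm\sqrt\varepsilon$ to obtain

$$|e_i(y_i)-P'(\theta)|\le\sqrt\varepsilon+P'(\theta+\sqrt\varepsilon)-P'(\theta-\sqrt\varepsilon).$$

Integration gives

$$\int_{\Theta_i}|e_i(y_i)-P_{\mathcal M}'|\,d\theta\le(R+2R^2)\sqrt\varepsilon\le3R^2\sqrt\varepsilon. \tag{5}$$

For $\varepsilon=0$, $e_i(y_i)$ is a subgradient, so (5) holds as well. The same argument bounds $\int_{T_i}|h_i(y_i)-C_{\mathcal M}'|\,d\tau$ by $3R^2\sqrt\varepsilon$.

*Step 3: From curved to plain.* The variation of a Lipschitz function is the integral of its absolute derivative. Steps 1 and 2 and Lemma 3 therefore give

$$\begin{aligned}
\frac1R\int_{\Theta_i}|y_i-y_i^\circ|\,d\theta
&\le3R^2\sqrt\varepsilon+\operatorname{Var}(P_{\mathcal M}-P_{\mathcal G})\\
&\le3R^2\sqrt\varepsilon+\operatorname{Var}(C_{\mathcal M}-C_{\mathcal G})\\
&\le6R^2\sqrt\varepsilon+R\int_{T_i}|y_i-y_i^\circ|\,d\tau.
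\end{aligned}$$

Use $|\Theta_i|^{-1}\le R$ and $|T_i|\le R$, and average over the other users. At the profiles defining $d(S)$, this yields

$$\mathbb E|y_i-y_i^\circ|\le6R^4\sqrt\varepsilon+R^4d(S\setminus\{i\}).$$

*Step 4: Induction.* The last bound holds for every $i\in S$. Lemma 2 now gives $d_0\le\sqrt{R\varepsilon}$ and

$$d_k\le\sqrt{R\varepsilon}+2NR\big(6R^4\sqrt\varepsilon+R^4d_{k-1}\big)\le13NR^5(\sqrt\varepsilon+d_{k-1}).$$

Hence $d_k+\sqrt\varepsilon\le(14NR^5)^{k+1}\sqrt\varepsilon$. Taking $k=N$ proves (1). ∎

### E. Proof of Theorem 2

*Step 1: The instance.* We work in convenient units and normalize in Step 5. Put $H=10nK$ and $B=2nH$. A total of $B$ is shared by user 0, who gets $z$; by $n$ auxiliary users, who get $x\in\mathbb R^n_+$; and by $n$ informed users, who get $u\in\mathbb R^n_+$.

For a hidden vector $s\in\{1,\dots,K\}^n$, define

$$\beta_x=(1-4\|x-s\|^2)_+,\qquad \beta_u=(1-4\|u-s\|^2)_+,$$

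$$P=B^2-\tfrac12\|x-s\|^2,\qquad Q=B^2-\tfrac12\|u-H\mathbf1\|^2,$$

$$G_s=B\beta_u^2P+300B^3\beta_x^2Q.$$

On the feasible set, both squared distances in $P,Q$ are at most $B^2+nH^2\le\frac54B^2$. Thus $1\le P,Q\le B^2$.

The functions $\beta_x^2,\beta_u^2$, their gradients, and the Lipschitz constants of those gradients are bounded by absolute constants. Hence $\|\nabla G_s\|$ and the Lipschitz constant of $\nabla G_s$ are less than $M=c_1B^5$, for an absolute integer $c_1$. Set

$$\nu_s=Mz+\tfrac12z^2+G_s.$$

Giving everything to user 0 maximizes $\nu_s$, whatever $s$ is.

For an amount $a$, the valuations are:

- user 0: $Ba-a^2/2$;
- each auxiliary user: $(B+M)a-a^2/2$;
- informed user $j$: $(B+M+\theta_j)a-a^2/2$, with private $\theta_j\in\{1,\dots,K\}$.

They are strictly concave and nondecreasing on $[0,B]$. On the feasible set,

$$F=\text{const}+\theta\cdot u-\tfrac12\|x\|^2-\tfrac12\|u\|^2+G_s.$$

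*Step 2: Consequences of a small gap.* Define the nonnegative numbers

$$m=B\beta_u^2+4800B^3\beta_xQ,\qquad m_1=16B\beta_uP,\qquad m_2=300B^3\beta_x^2,$$

and put

$$\hat x=\frac{ms}{1+m},\qquad \hat u=\frac{\theta+m_1s+m_2H\mathbf1}{1+m_1+m_2},\qquad \lambda=\frac{m_2}{1+m_1+m_2}.$$

With $z$ eliminated, differentiation gives $\nabla_xF=(1+m)(\hat x-x)$ and $\nabla_uF=(1+m_1+m_2)(\hat u-u)$. The coordinates of $(\hat x,\hat u)$ lie in $[0,H]$, so this point is feasible. Therefore

$$\operatorname{gap}\ge\|\hat x-x\|^2+\|\hat u-u\|^2. \tag{6}$$

Also,

$$H\lambda\le\hat u_j\le H\lambda+K\qquad\text{for every }j. \tag{7}$$

*Step 3: If $\theta=s$ and the gap is at most $1/64$, then $\lambda\ge0.9$.* By (6), $\|\hat x-x\|$ and $\|\hat u-u\|$ are at most $1/8$. We first show that $m\ge B/2$.

- If $\beta_x\ge1/(300B^2)$, then $m\ge16B$.
- Otherwise $m_2<1/(300B)$. Since $\hat u-s=\lambda(H\mathbf1-s)$, we get $\|\hat u-s\|\le m_2\sqrt nH<1/8$. So $\|u-s\|\le1/4$, $\beta_u\ge3/4$, and $m\ge9B/16$.

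It follows that $\|\hat x-s\|=\|s\|/(1+m)\le2\sqrt nK/B\le1/8$. Thus $\beta_x\ge3/4$ and $m_2\ge168B^3$. Since $1+m_1\le17B^3$, we obtain $\lambda\ge168/185>0.9$.

*Step 4: Propagation.* Suppose the mechanism is 1-EPIC and has expected gap at most $1/640$ at every profile. Let $\theta^{(j)}$ be $s$ with its first $j$ coordinates replaced by $K$. Let $\lambda_j$ be the expectation of $\lambda$ at that profile. Markov's inequality and Step 3 give $\lambda_0\ge0.81$.

When $s_j<K$, add the two incentive inequalities of user $j$ for the types $s_j$ and $K$. The result is

$$(K-s_j)\big(\mathbb Eu_j(\theta^{(j)})-\mathbb Eu_j(\theta^{(j-1)})\big)\ge-2.$$

So $\mathbb Eu_j$ falls by at most 2. This also holds when $s_j=K$.

By (6), $\mathbb E|u_j-\hat u_j|\le1$ at each profile. Then (7) gives $H\lambda_j\ge H\lambda_{j-1}-(K+4)$. Since $K+4\le3K$,

$$\lambda_n\ge0.81-3nK/H=0.51.$$

Now $\lambda\le1$, and $\lambda>0$ implies $\|x-s\|<1/2$. So at the profile $(K,\dots,K)$, which does not depend on $s$, rounding $x$ reveals $s$ with probability above $1/2$.

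*Step 5: Parts (a) and (b).* Divide amounts by $B$, and divide values and transfers by $\Lambda=c_2B^7$. For a large enough absolute $c_2$, the instance is normalized. Gaps and incentive errors are divided by $\Lambda$. Since $B\le5N^2K$, a suitable $c$ ensures $\varepsilon\Lambda\le1/640$, so Step 4 applies.

For (a), suppose at most $q$ evaluations are used. Fix the coins and run the mechanism at $(K,\dots,K)$, answering as if $G_s$ were zero. Each answer is wrong for at most two vectors $s$: one within distance less than $1/2$ of the queried $x$, and one similarly close to the queried $u$. For all remaining $s$, the true run is identical, and its output reveals at most one of them. Averaging over the coins and a uniform $s$ gives $(2q+1)/K^n>1/2$.

For (b), identify $\{1,2\}^n$ with truth assignments. Given a Boolean formula with at most one satisfying assignment, include the term $G_s$ exactly when $s$ satisfies it. The objective and its gradient can be computed in polynomial time, by testing the roundings of $x$ and $u$. Step 4 finds the satisfying assignment, if there is one, with probability above $1/2$, and the result can be checked. By Valiant and Vazirani [19], such an algorithm for formulas with at most one solution implies NP = RP.

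*Step 6: Part (c).* Before seeing any report, start with a one-point set $Z\subset Y$. While some $v\in V$ has a best point in $Z$ that is not $\varepsilon$-stationary, add the improved point from Lemma 1. Break ties by insertion order.

Each addition raises $\max_ZF_v$ by at least $\varepsilon^2/(8N^2)$ for one profile and lowers it for none. There are thus at most $24|V|N^2/\varepsilon^2$ additions, each needing one evaluation. Return the best point $y\in Z$ for the reported profile, with the Groves transfers $t_i=\nu(y)+\sum_{j\ne i}v_j(y_j)$. Each user's utility is then $F_v(y)$, which truthful reporting maximizes over $Z$. ∎

### F. Proof of Theorem 3

There are $O(1/\varepsilon)$ rounds, and all sampled values lie in $[0,1]$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(NK/(\varepsilon\delta)))$ fresh samples per estimate make every estimate accurate to $\varepsilon/8$ with probability at least $1-\delta$. Assume this event.

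In an update, $(\sigma(v_i),v_{-i})$ has the same distribution as $v$. Relabeling therefore leaves the expected values of $\nu$ and of all $v_j$, $j\ne i$, unchanged. By independence, user $i$'s expected valuation rises by

$$\sum_{k,l}\pi_i(k,l)Q_i(k,l)-\sum_kp_i(k)Q_i(k,k)\ge\Gamma_i-\varepsilon/4>\varepsilon/4.$$

The subsequent ascent cannot lower $F_v$. Since $F_v$ lies in a fixed interval of length 3, the cap on updates is never reached. The algorithm thus stops with $\Gamma_i\le\varepsilon/2$ for all $i$, and the welfare claim follows.

Linear programming duality gives numbers $b_i(l)$ such that

$$\sum_kp_i(k)\Big[\max_l\big(\hat Q_i(k,l)+b_i(l)\big)-\hat Q_i(k,k)-b_i(k)\Big]=\Gamma_i.$$

At reports $(k_1,\dots,k_N)$, use the balancing device of [18]:

$$t_i=b_i(k_i)-\frac1{N-1}\sum_{j\ne i}b_j(k_j).$$

The second term does not depend on user $i$'s report. Replacing $\hat Q_i$ by $Q_i$ shows that the expected gain from misreporting is at most $\Gamma_i+\varepsilon/4<\varepsilon$.

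Regardless of sampling errors, the transfers sum to zero, and the last operation is an ascent for the reported profile. After $r$ updates, one call to $A$ uses $r+1$ ascents. The running time is therefore polynomial. ∎

### G. Proof of Corollaries 2 and 3

*Change of variables.* We use the standard logarithmic substitution (see [3]). Let $z_i=\ln p_i$ and $\gamma_i(z)=\ln s_i(p)$. The feasible set is convex in $z$. Each $\gamma_i$ is concave, being an affine function minus a log-sum-exp. With $I=[\ln s_{\min},\ln s_{\max}]$, the set

$$Y=\{y\in I^N:\ y\le\gamma(z)\text{ for some feasible }z\}$$

is compact and convex. All valuations are increasing, so maximizing over $Y$ is equivalent to maximizing over powers.

Let $p,p'$ be feasible, and put $a=p^{\min}/p^{\max}$. Consider the vector with coordinates $p_i+ap_i\ln(p_i'/p_i)$. Each coordinate is at most $p_i+a(p_i'-p_i)$, because $\ln t\le t-1$. Each is at least $\min(p_i,p_i')$, because $\ln t\ge1-1/t$. So this vector is feasible.

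Consequently, if $p$ is $\varepsilon$-stationary, then $\nabla_zF\cdot(z'-z)\le\varepsilon/a$. For $y=\gamma(z)$ and $y'\le\gamma(z')$, monotonicity of the valuations and concavity of $\gamma$ give

$$\nabla_yF\cdot(y'-y)\le\nabla_yF\cdot(\gamma(z')-\gamma(z))\le\nabla_zF\cdot(z'-z)\le\varepsilon/a. \tag{8}$$

*Corollary 2.* The two families are $\theta\phi_i(\ln(1+e^y))$ and $\tau h(y)$, where $h(y)=1-(1+e^y)^{-\kappa}$. We have

$$h'=\kappa e^y(1+e^y)^{-\kappa-1}>0,\qquad h''=h'\,\frac{1-\kappa e^y}{1+e^y}<0.$$

This is (C1) with $L=0$.

Given $\theta$ and a rate $r_0$, choose $\tau=\theta\phi_i'(r_0)e^{\kappa r_0}/\kappa$. The derivative of $\theta\phi_i(r)-\tau(1-e^{-\kappa r})$ is

$$\theta e^{-\kappa r}\big[\phi_i'(r)e^{\kappa r}-\phi_i'(r_0)e^{\kappa r_0}\big].$$

Since $\phi_i'(r)e^{\kappa r}$ is nondecreasing, the minimum is attained at $r_0$. Thus (C2) holds for every compact interval $\Theta_i\subset(0,\infty)$, with a suitable compact $T_i\subset(0,\infty)$. Apply Theorem 1 and (8) with $\varepsilon=0$, and exhaust $(0,\infty)^N$ by countably many boxes.

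*Corollary 3.* We adapt the independent set reduction of Luo and Zhang [5]. Given a graph on $N$ vertices with independence number $\alpha$, choose a power of two $\eta\in(1/(40N),1/(20N)]$. Set all direct gains and noise powers to 1. Set the cross gains to $\eta^{-2}$ on edges and to zero elsewhere. Let $p^{\max}=1$, $P^{\max}=N$, and $p^{\min}=\eta^3/N$.

Using full power on a maximum independent set and minimum power elsewhere gives sum rate at least $\alpha\ln2-N\eta$.

Conversely, for any feasible $p$, the set $J=\{i:s_i(p)>\eta\}$ is independent. Indeed, $i\in J$ forces $p_i>\eta$, and $p_j<\eta$ for every neighbor $j$. Moreover, the sum rate is at most $|J|\ln2+N\eta$.

Take $s_{\min}=p^{\min}/(1+N\eta^{-2})$, $s_{\max}=1$, and $\kappa=\lceil2/s_{\min}\rceil$. Take $\Theta_i=[1,1+\eta]$ and $T_i=[1/\kappa,2^{\kappa+1}]$. Then $\kappa$ is polynomial in $N$, and the formulas for $h'$ and $h''$ show that $\log R$ is also polynomial in $N$.

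Suppose the mechanism in the corollary exists. Run it at an accuracy $\varepsilon\le\eta$ that is a power of two. Extend it to real weights by rounding each weight up to a multiple of $\varepsilon$. Rounding changes each valuation by at most $\varepsilon$, and its derivative in $y$ by at most $\kappa\varepsilon$. By (8), the extension satisfies the hypotheses of Theorem 1 with error $\operatorname{poly}(N)\,\varepsilon$.

Some $\varepsilon=2^{-\operatorname{poly}(N)}$ therefore gives $\mathbb E\|y-y^\circ\|\le\eta/2$. The rounded uniform weights can be sampled with polynomially many bits. With probability at least $1/2$, every $y_i$ is within $\eta$ of $y_i^\circ$.

Rates are 1-Lipschitz in $y$, and weighted and unweighted sum rates differ by at most $N\eta$. So the output then has sum rate at least $\alpha\ln2-3N\eta$. It follows that

$$(\alpha-|J|)\ln2\le4N\eta\le\tfrac15,$$

and hence $|J|=\alpha$. This finds a maximum independent set in polynomial time with probability at least $1/2$, which implies NP = RP. ∎
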